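\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{proposition}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathord{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\f}[1]{\mathsf{#1}}
\renewcommand{\phi}{\varphi}

\title{The Complexity of Checking an Idle Client's Digital Rights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pucella and Weissman introduced a temporal logic of licenses and stated that a
specification can be checked against a finite run in time polynomial in the
size of the run. We show that this is false unless $\mathrm{P}=\mathrm{NP}$,
and we determine the actual complexity. The problem is PSPACE-complete. Every
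fixed specification of until-depth $d\ge1$ can be checked in $\Delta^p_{d+1}$,
and one of them is complete for that class. Up to polynomial factors, every
instance can be solved in time $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$, where $g$ is
Landau's function and $n$ counts the null actions under stars in the licenses.
For fixed specifications of depth one we improve this to $g(n)^{1/2+o(1)}$.
For one fixed specification of depth two, the Strong Exponential Time
Hypothesis rules out $g(n)^{1-\varepsilon}$ for every $\varepsilon>0$. The
lower bounds use one license, one permission, and a client who never acts.
They also give tight bounds, under the Exponential Time Hypothesis, for
checking a fixed temporal formula on the word defined by a unary
nondeterministic or unambiguous automaton.
\end{abstract}

\section{Introduction}

A license tells a client how she may use a digital resource and when she may
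pay for it. Gunter, Weeks and Wright \cite{GWW} made this precise by
identifying a license with the set of action sequences that it allows. Pucella
and Weissman \cite{PW} built a temporal logic on that idea. Their licenses are
regular expressions, and their formulas say such things as ``the client is
never obligated to pay'' or ``the client may not view the journal until she is
permitted to renew.''

They ask two questions. The first is whether a formula holds in all runs, a
problem that they classify as PSPACE-complete. The second is whether a formula
holds in one given \emph{finite} run, that is, a run in which nothing is issued
or done after some time. Their Theorem~3.5 states that the second question can
be answered in time polynomial in the size of the run and exponential in the
size of the formula. In this paper we ask what the best possible bound is.

The difficulty is that permissions keep changing after the client has stopped
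acting. Consider an offer that can be taken up on every seventh day through one
office and on every thirtieth day through another. If $\bot$ stands for doing
nothing for a day, the license is
\[
(\bot^{7})^*\,\f{pay}\ \cup\ (\bot^{30})^*\,\f{pay}.
\]
A run that issues this license to a client who ignores it is finite. Her
permissions, however, repeat only after 210 days. With more alternatives the
period is superpolynomial, and the temporal operators range over all of it. The
proof in \cite{PW} computes permissions only up to the last event of the run.
It therefore does not provide the polynomial-size structure that it passes to
the model checker.

A classical reduction of Stockmeyer and Meyer \cite{SM} already makes ``the
client may always pay'' coNP-hard to check. We show that much more is true.
The \emph{until-depth}, or simply \emph{depth}, of a formula is the nesting
depth of its ``until'' and ``always'' operators. Let $n$ be the number of
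occurrences of $\bot$ under stars in the licenses, and let $g$ be Landau's
function. The table gives our results, omitting polynomial factors from running
times. An entry for fixed formulas is an upper bound for all formulas of that
depth; completeness and optimality hold for a particular one.

\begin{center}
\begin{tabular}{lll}
\hline
Formula & Complexity & Time\\
\hline
fixed, depth $1$ & $\Delta^p_2$-complete & $g(n)^{1/2+o(1)}$\\
fixed, depth $d\ge2$ & $\Delta^p_{d+1}$-complete & $g(n)$, exponent optimal under SETH\\
part of the input & PSPACE-complete & $g(n)$, exponent optimal under SETH\\
\hline
\end{tabular}
\end{center}

Here SETH is the Strong Exponential Time Hypothesis. Our main result is the
lower bound at depth two (Theorem~\ref{t:two}). Under SETH, there is one short
specification for which no algorithm is substantially faster, in the worst
case, than writing out the whole period. Depth two is the least depth at which
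this happens.

Why insist on a fixed specification? A provider is likely to check the same
few requirements against many licenses, and this is the setting in which the
bound of \cite{PW} promises efficiency. It is also where a lower bound is hard
to prove. A fixed formula cannot ask which alternative of a license grants a
permission. It sees one bit at each time, the disjunction of all the
alternatives. To reach $g(n)$, almost all of the information in the positions
of the individual loops must be made usable through that bit.

Section~\ref{s:logic} recalls the logic and describes the licenses that we use.
Section~\ref{s:verification} presents the results in the table.
Section~\ref{s:automata} applies them to unary automata, and
Section~\ref{s:related} discusses earlier work. All proofs are in the appendix.

\section{The logic}\label{s:logic}

We use the definitions of \cite{PW}, but none of its theorems.

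\subsection{Syntax}

There is a set of license names $\nu$ and a set of actions $a$. The actions
include the null action $\bot$ and a payment, which we write $\f{pay}$.
Formulas, action expressions and licenses are given by
\begin{align*}
\phi &::= \nu:\ell \mid \alpha \mid P\alpha \mid \phi_1\wedge\phi_2 \mid
 \neg\phi \mid \X\phi \mid \Box\phi \mid \phi_1\U\phi_2\\
\alpha &::= (a,\nu)\mid(\overline a,\nu)\\
\ell &::= a\mid \ell_1\,\ell_2\mid \ell^*\mid \ell_1\cup\ell_2 .
\end{align*}
The formulas $\nu:\ell$, $\alpha$ and $P\alpha$ are \emph{atoms}. We write
$\Diamond\phi$ for $\neg\Box\neg\phi$. The depth of a formula counts nested
occurrences of $\Box$ and $\U$, and ignores $\X$. Powers such as $\bot^q$ and
$\X^j$ are abbreviations, written out in full when we measure size.

\subsection{Semantics}

A license denotes a regular set of finite action sequences. A sequence is
\emph{viable} for $\ell$ if it is a prefix of $s\,\bot\bot\cdots$ for some $s$
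in that set. A \emph{run} $r$ specifies, for each time $t\in\N$, the named
licenses issued at $t$ and one action for each name. A name is issued at most
once. Until then, only $\bot$ is permitted for it. If $\nu$ is issued with
license $\ell$ at time $t_0\le t$, then $a$ is \emph{permitted} for $\nu$ at
$t$ when the actions for $\nu$ at times $t_0,\dots,t-1$, followed by $a$, form
a sequence viable for $\ell$.

The atom $\nu:\ell$ holds when that license is issued under that name. The atom
$(a,\nu)$ holds when the action for $\nu$ is $a$, and $(\overline a,\nu)$ holds
when it is not. The atom $P(a,\nu)$ holds when $a$ is permitted for $\nu$, and
$P(\overline a,\nu)$ holds when some other action is. The remaining operators
have their usual linear-time meaning over $\N$. In particular,
$r,t\models\phi_1\U\phi_2$ if $\phi_2$ holds at some $t'\ge t$ and $\phi_1$
holds throughout $[t,t')$.

A run is \emph{finite} if it issues finitely many licenses and has finitely
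many non-null actions. It is presented by listing these for each time up to
some $t_f$ after which there are none, and $|r|$ is the length of this list.
The \emph{loop size} of $r$ is the total number of occurrences of $\bot$ in
the scope of a star in the licenses issued. It is at most $|r|$. The
\emph{model-checking problem} is to decide whether $r,t\models\phi$, given a
finite run $r$, a time $t$ in binary, and a formula $\phi$.

\subsection{Encoding sieves as licenses}

Call a run \emph{idle} if it issues a single license, under a fixed name $\nu$
at time $0$, and all of its actions are $\bot$. Our lower bounds use only idle
runs, the time $t=0$, and the atom
\[
\f{may}=P(\f{pay},\nu).
\]

A \emph{sieve} is a finite list of pairs $(q,R)$, where $q\ge1$ is a modulus
and $R$ is a nonempty subset of $\{0,\dots,q-1\}$. It \emph{covers} $t\in\N$ if
$t\bmod q\in R$ for some pair, and otherwise $t$ \emph{survives} it. Its
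\emph{weight} is the sum of its moduli. Thus any condition on $t\bmod q$ can be
imposed on the survivors at a cost of at most $q$ in weight.

\begin{restatable}{proposition}{propSieve}\label{p:sieve}
From a nonempty sieve $S$ of weight $n$ one can compute, in time polynomial in
$n$, an idle run $r_S$ of loop size $n$ and size $O(n)$ such that
$r_S,t\models\f{may}$ iff $S$ covers $t$.
\end{restatable}

One atom can carry several independent signals. For $h$ signals, divide time
into \emph{frames} of length $F=h(2h+1)$. For $1\le j\le h$ put
\[
o_j=(2h+1)(j-1),\qquad
\beta_j=\X^{o_j}\bigl(\neg\f{may}\wedge\X^{j}\neg\f{may}\bigr).
\]
We send signal $j$ in frame $v$ by letting the times $Fv+o_j$ and $Fv+o_j+j$
survive. Adding further pairs to the sieve can erase signals, but cannot create
them.

\begin{restatable}{proposition}{propSignals}\label{p:signals}
Given sieves $S_1,\dots,S_h$ of total weight $w$, one can compute, in time
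polynomial in $h$ and $w$, a nonempty sieve $S$ of weight $F(1+w)$ with the
following property. For every sieve $E$, we have $r_{S\cup E},t\models\beta_j$
iff $t=Fv$ for some $v$ that survives $S_j$, and $E$ covers neither $t+o_j$
nor $t+o_j+j$.
\end{restatable}

\section{The complexity of verification}\label{s:verification}

We begin with the bound that the approach of \cite{PW} does give. Landau's
function $g(n)$ is the largest least common multiple of positive integers whose
sum is at most $n$. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ \cite{Landau}.
After time $t_f$ each license behaves as an automaton over the single letter
$\bot$, so Chrobak's analysis of such automata \cite{Chrobak,To} applies.

\begin{restatable}{proposition}{propPeriod}\label{p:period}
Given a finite run $r$ of loop size $n$ and a formula $\phi$, one can compute
in polynomial time a time $\tau\le|r|^{O(1)}$, moduli $q_0=1,q_1,\dots,q_c$
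with $q_1+\dots+q_c\le n$, and sets $R_{\chi,i}$ such that, for every atom
$\chi$ of $\phi$ and every $t\ge\tau$,
\[
r,t\models\chi\quad\text{iff}\quad t\bmod q_i\in R_{\chi,i}\text{ for some }i.
\]
The model-checking problem can be solved in time $\Pi$ times a polynomial in
the input size, where $\Pi=\operatorname{lcm}(q_0,\dots,q_c)\le g(n)$.
\end{restatable}

\subsection{Complexity classes}

The usual Chinese remainder encoding assigns times to truth assignments, but
gives no control over the order of those times. A temporal formula needs that
order if it is to simulate alternating quantifiers. We obtain it by storing
each gate of a circuit in several primes at once.

\begin{restatable}{proposition}{propCircuit}\label{p:circuit}
Given a Boolean circuit with inputs $z\in\{0,1\}^l$ and outputs
$\Gamma_1,\dots,\Gamma_h$, one can compute in polynomial time sieves
$S_1,\dots,S_h$ of polynomial weight with the following property. For some $M$
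and some map $T:\{0,1\}^l\to\{0,\dots,M-1\}$ that is strictly increasing in
lexicographic order, $v$ survives $S_j$ iff $v\bmod M=T(z)$ for some $z$ with
$\Gamma_j(z)=1$.
\end{restatable}

An idle client can therefore be shown the truth table of any circuit, row by
row. Recall that $\Delta^p_{d+1}$ is polynomial time with a $\Sigma^p_d$
oracle.

\begin{restatable}{theorem}{thmClasses}\label{t:classes}
The model-checking problem is PSPACE-complete. For every $d\ge1$ and every
fixed formula of depth at most $d$, it is in $\Delta^p_{d+1}$. It is
$\Delta^p_{d+1}$-complete for one fixed formula of depth $d$, and
$\Sigma^p_d$-complete for another. All hardness results hold for idle runs and
formulas whose only atom is $\f{may}$.
\end{restatable}

In particular, the running time stated in Theorem~3.5 of \cite{PW} implies
$\mathrm{P}=\mathrm{NP}$.

\subsection{Running time}

Theorem~\ref{t:classes} leaves room for algorithms that are much faster than
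going through the period. At depth one there is such an algorithm.

\begin{restatable}{theorem}{thmOne}\label{t:one}
For every fixed formula of depth at most one, the model-checking problem for
runs of loop size $n$ can be solved in time $g(n)^{1/2+o(1)}$ times a
polynomial in the input size.
\end{restatable}

For depth two, take $h=5$, so that $F=55$. Call the formulas
$\beta_1,\dots,\beta_5$ by the names $\f{test}$, $\f{beat}$, $\f{start}$,
$\f{mid}$ and $\f{end}$, in that order. Our specification is
\[
\Phi=\Diamond\Bigl(\f{start}\wedge\f{beat}\wedge
 \bigl((\f{beat}\Rightarrow\X^{F}\f{beat})\U\f{mid}\bigr)\wedge
 \bigl(\neg\f{test}\U\f{end}\bigr)\Bigr).
\]
It has depth two, and its only atom is $\f{may}$.

\begin{restatable}{proposition}{propReduction}\label{p:reduction}
Fix $k\ge3$. Given a $k$-CNF formula $\psi$ with $N$ variables and at most
$N\log_2N$ clauses, one can compute deterministically in time $2^{o(N)}$ a
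sieve $S$ such that $\psi$ is satisfiable iff $r_S,0\models\Phi$. The sieve has
$O(N/\log N)$ pairs and weight
\[
n=(1+o(1))\frac{(N\ln2)^2}{2\ln N},\qquad\text{so that}\qquad
g(n)=2^{(1+o(1))N}.
\]
\end{restatable}

Intuitively, the construction works as follows. Nearly all of the weight goes
into about $N/\log_2N$ \emph{data primes}. The residues of the starting time
modulo these primes encode an assignment. The unbroken sequence of beats forces
each residue into a short interval, at a cost of only $O(\log\log N)$ bits per
prime. Each clause then has one test signal, placed so that the data primes
erase it exactly when the clause is satisfied. At that place, every prime
unrelated to the clause must be silent, whatever value it stores. Such places
may be rare, but a sieve estimate shows that they occur within a window of
length $2^{o(N)}$ and are evenly spread over arithmetic progressions. This lets
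us choose one place for each clause so that a sieve of negligible weight
selects, within the window, exactly the chosen places.

The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on
$N$ variables has no $O(2^{\delta N})$-time algorithm. SETH says that, for
every $\varepsilon>0$, there is a $k$ such that $k$-SAT has no
$O(2^{(1-\varepsilon)N})$-time algorithm \cite{IP,IPZ}.

\begin{restatable}{theorem}{thmTwo}\label{t:two}
Consider the problem of deciding whether $r,0\models\Phi$ for an idle run $r$
of loop size $n$. Under SETH, it cannot be solved in time
$g(n)^{1-\varepsilon}|r|^{O(1)}$ for any $\varepsilon>0$. Under ETH, it cannot
be solved in time $2^{o(\sqrt{|r|\log|r|})}$.
\end{restatable}

Both bounds match Proposition~\ref{p:period}.

\section{Handling licenses given as automata}\label{s:automata}

The logic of \cite{PW} accepts any license language with a trace semantics, and
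finite automata are a natural choice. For an idle client, what matters is the
automaton formed by the $\bot$-transitions, with a state counted as accepting
if payment is permitted there. This leads to a question that does not mention
licenses. The \emph{characteristic word} of a unary automaton is the infinite
binary word whose $t$-th letter says whether the input of length $t$ is
accepted. How hard is it to check a fixed property of this word?

Our constructions answer this question for nondeterministic automata (NFAs).
They also answer it for unambiguous automata (UFAs), which have at most one
accepting path on each input. In the following statement, temporal formulas
have a single proposition, which reads the current letter.

\begin{restatable}{corollary}{corAutomata}\label{c:automata}
Consider characteristic words of unary automata with $n$ states.
\begin{enumerate}
\item[(a)] For NFAs, every fixed temporal formula can be checked in time
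$g(n)\,n^{O(1)}$. For one formula of depth two, SETH rules out time
$O(g(n)^{1-\varepsilon})$ for every $\varepsilon>0$, and ETH rules out time
$2^{o(\sqrt{n\log n})}$.
\item[(b)] For UFAs, every fixed temporal formula can be checked in time
$2^{O((n\log^2n)^{1/3})}$. For one formula, ETH rules out time
$2^{o((n\log^2n)^{1/3})}$.
\item[(c)] For NFAs, there is a fixed $\omega$-regular language for which
membership of the characteristic word is PSPACE-complete.
\end{enumerate}
\end{restatable}

\section{Related work}\label{s:related}

Encoding assignments by residues goes back to the proof by Stockmeyer and Meyer
\cite{SM} that universality of unary regular expressions is coNP-hard. For
unary NFAs, Fernau and Krebs \cite{FK} showed that ETH rules out time
$2^{o(n^{1/3})}$ for universality. Czerwi\'nski \emph{et al.} \cite{Cz} gave a
$2^{O((n\log n)^{1/3})}$ algorithm for inclusion and equivalence. A reduction
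from universality therefore cannot give Theorem~\ref{t:two}.

The closest earlier work is the extended version of \cite{Cz}, which studies
membership of the characteristic word in a fixed $\omega$-regular language.
Under ETH, it gives lower bounds of
$2^{\Omega(\sqrt{n\log\log n/\log n})}$ for NFAs and
$2^{\Omega((n\log n)^{1/3})}$ for UFAs.\footnote{These two bounds are quoted
from memory. None of our proofs depends on them.}
Corollary~\ref{c:automata} raises both to the cost of determinization, which
was found by Chrobak \cite{Chrobak} for NFAs and by Okhotin \cite{Okhotin} for
UFAs. It needs only languages definable in temporal logic. For NFAs it also
determines the constant in the exponent, under SETH.

Markey and Schnoebelen \cite{MS} studied model checking of a single path,
including paths given in compressed form. Our paths have a much more restricted
description, as a union of short cycles. G\"oller and Lohrey \cite{GL} proved
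PSPACE-hardness for a fixed branching-time formula on one-counter processes by
converting Chinese remainder representations to binary. Their formulas can
branch off to test a residue, which is not possible on a single path. Reading a
truth table with a fixed automaton is the leaf-language method of Hertrampf
\emph{et al.} \cite{HLSVW}, who related aperiodic languages to the polynomial
hierarchy. The use of lexicographically extreme witnesses for
$\Delta^p_{d+1}$ is due to Krentel \cite{Krentel}. Given
Proposition~\ref{p:circuit}, Theorem~\ref{t:classes} follows their ideas.

The remaining tools are also classical. Theorem~\ref{t:one} uses the
meet-in-the-middle method of Horowitz and Sahni \cite{HS}, together with a
separation of small and large primes like the one in \cite{Cz}.
Proposition~\ref{p:reduction} uses Brun's pure sieve (see \cite{HR}). It stores
the positions of the tests in what is essentially a Bloom filter \cite{Bloom},
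made exact by the method of conditional expectations. Here the hash functions
are fixed, and it is the stored elements that we choose.

\section{Conclusion}

Checking one finite run in the logic of digital rights is PSPACE-complete.
Under SETH, a fixed specification of depth two already needs essentially the
time given by Landau's function. The cause is the presence of idle loops of
many different lengths. Proposition~\ref{p:period} shows how to recover the
guarantee intended in \cite{PW}: if the periods of those loops have a
polynomially bounded least common multiple, then model checking takes time
polynomial in both the run and the formula. This covers all licenses written
without stars. We do not know whether the exponent $1/2$ in
Theorem~\ref{t:one} can be lowered.

\appendix
\section{Proofs}

Intervals are intervals of integers throughout.

\propSieve*
\begin{proof}[Proof of Proposition~\ref{p:sieve}]
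For a pair $(q,R)$ with $R=\{\rho_1<\dots<\rho_j\}$, take the license
\[
(\bot^q)^*\,\bot^{\rho_1}\bigl(\f{pay}\cup\bot^{\rho_2-\rho_1}
 (\f{pay}\cup\cdots\cup\bot^{\rho_j-\rho_{j-1}}\f{pay})\bigr),
\]
where $\bot^0$ is omitted and the last factor is just $\f{pay}$ if $j=1$. It
has size $O(q)$ and loop size $q$. Its sequences are the $\bot^t\f{pay}$ with
$t\bmod q\in R$. Let $r_S$ issue the union of these licenses. Every sequence of
the union has exactly one payment, so $\bot^t\f{pay}$ is viable iff it is one
of these sequences, that is, iff $S$ covers $t$.
\end{proof}

\propSignals*
\begin{proof}[Proof of Proposition~\ref{p:signals}]
One pair, with modulus $F$, covers all residues other than the $o_j$ and the
$o_j+j$. For each $(q,R)$ in $S_j$, a pair with modulus $Fq$ covers
$F\rho+o_j$ and $F\rho+o_j+j$ for all $\rho\in R$. The survivors of $S$ are
then the times $Fv+o_j$ and $Fv+o_j+j$ for which $v$ survives $S_j$. Survivors
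belonging to different pairs $(v,j)$ are more than $h$ apart. Hence $t+o_j$ and
$t+o_j+j$ both survive $S$ iff $t=Fv$ and $v$ survives $S_j$. The formula
$\beta_j$ says that these two times survive both $S$ and $E$.
\end{proof}

\propPeriod*
\begin{proof}[Proof of Proposition~\ref{p:period}]
After $t_f$, all atoms are constant except permissions for issued names.
Constant atoms are handled by $q_0$.

For each issued license, build its position automaton, which has an initial
state and one state for each occurrence of an action. Add a sink with a
$\bot$-loop, and a $\bot$-transition to the sink from every final state. The
grammar has no constant for the empty language, so every state can reach the
sink. A sequence is therefore viable iff it labels a path from the initial
state.

Consider the graph of $\bot$-transitions of all these automata, and let $V$ be
its number of vertices. A vertex on a cycle is either a sink or an occurrence
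of $\bot$ under a star. The \emph{period} of a strongly connected component
containing a cycle is the gcd of its cycle lengths. Sinks have period $q_0=1$.
Let $q_1,\dots,q_c$ be the periods of the other such components. Each is at
most the size of its component, so their sum is at most $n$.

Fix a permission atom. Let $I$ be the set of states that its automaton reaches
on the client's actions up to and including time $t_f$. Let $J$ be the set of
states having a transition labeled by an action of the kind that the atom asks
for. The atom holds at $t_f+1+j$ iff the graph has a walk of length $j$ from
$I$ to $J$. We claim that, for $j\ge6V^2$, this happens iff there are a
component with period $q$ and a walk from $I$ to $J$ through that component
whose length is congruent to $j$ modulo $q$.

A walk of length $j$ contains a cycle, which gives one direction. For the
other, search the graph of triples consisting of a vertex, a length modulo $q$,
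and a bit recording a visit to the component. This finds a suitable walk of
length less than $2Vq\le2V^2$. The missing length is a multiple of $q$ and is
at least $4V^2$. At any vertex of the component, the lengths of the closed
walks shorter than $2V$ have gcd $q$. By the usual bound for the Frobenius
problem, every multiple of $q$ that is at least $(2V)^2$ is a sum of such
lengths. Inserting these closed walks proves the claim. The same search
computes the sets $R_{\chi,i}$, and we take $\tau=t_f+1+6V^2$.

All operators refer to the future, so every subformula has period $\Pi$ from
time $\tau$ on. Write down the times in $[0,\tau+\Pi)$, with $\tau$ as the
successor of the last one, and label them with subformulas from the inside out.
Each operator needs at most two backward passes. Finally, reduce $t$ to this
range.
\end{proof}

\propCircuit*
\begin{proof}[Proof of Proposition~\ref{p:circuit}]
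Assume fan-in at most two, and number the gates $1,\dots,m$ with the inputs
first. Divide the first $m(m+1)/2$ primes, in increasing order, into groups
$G_1,\dots,G_m$ with $|G_i|=i$. Let $Q_i$ be the product of $G_i$, let
$M=\prod_iQ_i$, and let $w_i=M/Q_i$. Since $Q_1=2$ and $Q_{i+1}\ge2Q_i$, we
have $\sum_iw_i<M$ and $\sum_{i'>i}w_{i'}<w_i$. Hence
$y\mapsto\sum_iy_iw_i$ maps $\{0,1\}^m$ into $[0,M)$ and is strictly increasing
in lexicographic order.

A prime in $G_i$ divides every $w_{i'}$ except $w_i$. For every $i$ and all
$p,p'\in G_i$, possibly equal, impose the condition
\[
v\equiv0\quad\text{or}\quad v\equiv w_i\pmod{\operatorname{lcm}(p,p')}.
\]
Together these conditions say that $v\equiv y_iw_i\pmod{Q_i}$ for some bits
$y_i$, that is, $v\bmod M=\sum_iy_iw_i$. The bit $y_i$ can be read from $v$
modulo any prime in $G_i$. So the correctness of a gate is a condition modulo a
product of at most three primes. Impose all these conditions, and in $S_j$
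require also that the $j$-th output be $1$. There are polynomially many
conditions, with polynomially bounded moduli. Let $T(z)=\sum_iy_iw_i$, where
$y$ lists the gate values on input $z$. It is increasing because the inputs
come first.
\end{proof}

\thmClasses*
\begin{proof}[Proof of Theorem~\ref{t:classes}]
\emph{Upper bounds.} By Proposition~\ref{p:period}, atoms can be evaluated in
polynomial time at times given in binary. To evaluate $\Box$ or $\U$ at $t$,
it suffices to inspect the times in $[t,\max(t,\tau)+\Pi)$. Recursive
evaluation thus uses polynomial space.

For fixed formulas, use induction on the depth. Depth zero is in
$\Delta^p_1=\mathrm P$. Suppose that $\phi_1$ and $\phi_2$ can be evaluated in
$\Delta^p_d$. Whether $\neg\phi_1\vee\phi_2$ holds somewhere in a given
interval is then a $\Sigma^p_d$ question. Binary search finds the first such
time from $t$ on, if there is one. The formula $\phi_1\U\phi_2$ holds iff this
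time exists and satisfies $\phi_2$. The case of $\Box$ needs one query, and
Boolean operators and $\X$ preserve membership in $\Delta^p_{d+1}$.

\emph{Lower bounds.} Let $H(z^1,\dots,z^d)$ be a circuit with $d$ nonempty
blocks of inputs. View the tuples $(z^1,\dots,z^i)$ as the nodes at level $i$
of a tree. Call a leaf \emph{good} if it satisfies $H$, and call any other node
good if none of its children is good.

Apply Propositions~\ref{p:circuit} and~\ref{p:signals}, with $E$ empty, to a
circuit with the following outputs:
\begin{itemize}
\item $\f{hit}$, the value of $H$;
\item $\f{odd}$, the last bit of $z^1$;
\item for $1\le i<d$, the outputs $\f{open}_i$ and $\f{close}_i$, saying that
the bits of $z^{i+1},\dots,z^d$ are all $0$ and all $1$, respectively.
\end{itemize}
Use the same names for the corresponding formulas $\beta_j$. In each period of
the resulting idle run, the leaves appear in order. Define
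\[
\gamma_d=\f{hit},\qquad
\gamma_i=\f{open}_i\wedge\neg(\neg\f{close}_i\U\gamma_{i+1})\quad(1\le i<d).
\]
At the first leaf of a node at level $i$, the until formula says that
$\gamma_{i+1}$ holds at some time up to and including that node's last leaf. By
downward induction, $\gamma_i$ holds exactly at the first leaves of the good
nodes at level $i$. Its depth is $d-i$.

Thus $\Diamond\gamma_1$ has depth $d$, and it holds at time $0$ iff
\[
\exists z^1\,\neg\exists z^2\cdots\neg\exists z^d\;H.
\]
This problem is $\Sigma^p_d$-hard for fixed $d$. Checking $\Diamond\gamma_1$ is
also in $\Sigma^p_d$, since one can guess a time and evaluate $\gamma_1$ in
$\Delta^p_d$. The formula has size polynomial in $d$, so letting $d$ vary gives
PSPACE-hardness.

Finally, $\neg\gamma_1\U(\gamma_1\wedge\f{odd})$ has depth $d$. At time $0$ it
says that the least good $z^1$ exists and ends in $1$. Consider a
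polynomial-time machine with a $\Sigma^p_d$ oracle, padded so that the number
of queries depends only on the input length. Positive oracle answers have
witnesses checkable in $\Pi^p_{d-1}$, where $\Pi^p_0=\mathrm P$. Let $z^1$
consist of a list of answers, with $0$ meaning yes, then a list of witnesses,
and then one bit. Require that, in the computation with these answers, every
positive answer have a correct witness and the last bit be the output. This is
a $\Pi^p_{d-1}$ condition, so we can construct $H$ for which it expresses that
$z^1$ is good. The true answers extend to a good $z^1$. In any other good list
of answers, the first error replaces a $0$ by a $1$. Hence the least good $z^1$
has the true answers and ends with the machine's output.
\end{proof}

\thmOne*
\begin{proof}[Proof of Theorem~\ref{t:one}]
As in the preceding proof, it suffices to find the first time $t\ge t_0$, if
any, at which a fixed formula $\chi$ of depth zero holds. Times before $\tau$
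can be tried one by one, so assume $t_0\ge\tau$. Write $\chi$ in disjunctive
normal form over atoms preceded by powers of $\X$, and substitute the
descriptions from Proposition~\ref{p:period}. Since $\chi$ is fixed, this gives
a disjunction of polynomially many systems of the form
\[
t\bmod q_i\in R_i\qquad(0\le i\le c).
\]
We treat each system separately.

Write $\Pi=M_0M'$, where $M_0$ contains the prime factors that are at most
$\sqrt n$ and $M'$ contains the others. There are $O(\sqrt n/\log n)$ primes of
the first kind, and each contributes a prime power at most $n$. Hence
$M_0=2^{O(\sqrt n)}$. Each $q_i$ has at most one prime factor of the second
kind, counted with multiplicity. Try every value of $t\bmod M_0$. Once it is
fixed, the system either fails or becomes a collection of independent
restrictions on $t\bmod p$, one for each prime $p$ dividing $M'$.

Split $M'=M_1M_2$ with $M_1,M_2\le n\sqrt{M'}$; if $M'=1$, take both to be $1$.
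By the Chinese remainder theorem, the solutions modulo $\Pi$ form a set
$s_0+B_1+B_2$, where $B_i$ can be listed by trying the $M_i$ residues modulo
$M_i$. Sort $B_2$. For each $s_1\in B_1$, binary search finds the $s_2\in B_2$
that minimizes $(s_0+s_1+s_2-t_0)\bmod\Pi$. The least value found over all
cases is $t-t_0$. Up to a polynomial factor, the time is
$2^{O(\sqrt n)}\sqrt{g(n)}=g(n)^{1/2+o(1)}$.
\end{proof}

\propReduction*

The proof of Proposition~\ref{p:reduction} uses three lemmas. We assume that
$N$ is sufficiently large in terms of $k$, since smaller instances can be
solved directly. Let the clauses be $C_1,\dots,C_m$, and put
\[
\lambda=\lceil\log_2N\rceil,\quad
b=\bigl\lfloor\log_2(N/\lambda^{k+10})\bigr\rfloor,\quad
A=2^{b+1},\quad G=\lfloor N/\lambda^2\rfloor,\quad W=FG.
\]
In particular $m\le N\lambda$ and $A\ge2F$.

The \emph{data primes} are the first $K=\lceil N/b\rceil$ primes greater than
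$N/\lambda$. We have $K\sim N\ln2/\ln N$, and only $o(K)$ primes are at most
$N/\lambda$. By the prime number theorem, the largest data prime is asymptotic
to $K\ln K\sim N\ln2$, so it is less than $N$. The sum of the data primes is
\begin{equation}\label{e:weight}
(1+o(1))\frac{K^2\ln K}{2}=(1+o(1))\frac{(N\ln2)^2}{2\ln N}.
\end{equation}
Give each data prime $b$ of the variables, adding dummy variables if necessary.
Identify assignments to these $b$ variables with numbers in $[0,2^b)$.

We define a sieve $E$ with one pair $(p,R_p)$ for each data prime. The set
$R_p$ has two parts.
\begin{itemize}
\item \emph{Fences.} Let $f_0=A-F$. Let $f_i=iW+2A+F$ for those $i\ge1$ for
which this number is less than $p+f_0$. The set $R_p$ contains each interval
$[f_i,f_i+F)$, reduced modulo $p$.
\item \emph{Tables.} Number the nonempty clauses $\sigma$ with at most $k$
literals over the variables of $p$, starting from $1$. There are at most
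$(2b+1)^k$ of them. If $\sigma$ has number $i$, let $z_\sigma=W+4Ai$. Its table
occupies $[z_\sigma,z_\sigma+4A)$. In this interval, $R_p$ contains the numbers
$z_\sigma+2y+1$ for which $0\le y<3A/2$ and the assignment $y\bmod2^b$
satisfies $\sigma$.
\end{itemize}
Since $A(2b+1)^k=O(N/\lambda^{10})$, the tables lie in $[W+4A,2W)$. Since also
$p>3W$, they meet no fence. The interval $[A,W+2A+F)$ contains no element of
$R_p$.

Call a time $x$ \emph{aligned} if $x_p=x\bmod p$ lies in $[0,3A)$ for every
data prime $p$. An aligned time \emph{encodes} the assignment that gives the
variables of $p$ the value $\lfloor x_p/2\rfloor\bmod2^b$.

Call an integer $v$ \emph{quiet} for $p$ if none of $Fv,Fv+1,\dots,Fv+3A$
belongs to $R_p$ modulo $p$. Say that $v$ \emph{fits} a clause $C$ if the
following holds for every data prime $p$, where $\sigma$ is the part of $C$
over the variables of $p$: if $\sigma$ is nonempty then
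$Fv\equiv z_\sigma\pmod p$, and otherwise $v$ is quiet for $p$. In particular,
$v$ fits the empty clause iff it is quiet for every data prime.

\begin{lemma}\label{l:data}
(a) If $E$ covers none of the times $x+11+Fi$ with $0\le i\le G$, then $x$ is
aligned.
(b) If $x$ is aligned and $v\ge0$ fits $C$, then $E$ covers at least one of
$x+Fv$ and $x+Fv+1$ iff the assignment encoded by $x$ satisfies $C$.
\end{lemma}
\begin{proof}
(a) Fix $p$. Suppose that $[x+11,x+11+W]$ contains a number $f$ congruent to
some $f_i$. Then the first listed time at or after $f$ is less than $f+F$, and
so it is covered. Hence the interval contains no such number. Cyclically
consecutive fence starts are at most $W$ apart, except for $f_0$ and $f_1$.
Modulo $p$, the interval must therefore lie strictly between $f_0$ and $f_1$.
This gives $A-F-11<x_p<2A+F-11$, and so $x_p\in[0,3A)$.

(b) A prime for which $v$ is quiet covers neither time, because
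$0\le x_p<x_p+1\le3A$. For a prime with a nonempty part $\sigma$ of $C$, the
two residues are $z_\sigma+x_p$ and $z_\sigma+x_p+1$. Both are in the table of
$\sigma$. Exactly one has an odd offset in the table, namely
$2\lfloor x_p/2\rfloor+1$. It belongs to $R_p$ iff the encoded assignment
satisfies $\sigma$.
\end{proof}

We next show that fitting numbers are evenly distributed. Put
\[
\mu=\lceil N/\lambda^8\rceil,\qquad \omega=17\mu\lambda,\qquad D=2^\omega .
\]

\begin{lemma}\label{l:brun}
For every clause $C$ with at most $k$ literals there is a $\theta>0$ with the
following property. Every arithmetic progression with $u\ge D$ terms, whose
difference is divisible by no data prime, has between $\theta u/2$ and
$2\theta u$ terms that fit $C$.
\end{lemma}
\begin{proof}
Let $\eta_p$ be the fraction of residues modulo $p$ that are not quiet.
Multiplication by $F$ permutes these residues. Each fence or table has length
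at most $4A$, so it prevents at most $7A$ residues from being quiet. There are
at most $p/W+2$ fences. Hence
\[
\eta_p\le7A\left(\frac1W+\frac{(2b+1)^k+2}{p}\right)=O(\lambda^{-9}).
\]
For large $N$ this gives $\eta_p\le1/2$ and $\sum_p\eta_p\le\mu$.

Let $M_C\le N^k$ be the product of the data primes that have a variable in $C$,
and let $J$ be the set of the other data primes. Put
\[
\theta=\frac1{M_C}\prod_{p\in J}(1-\eta_p).
\]
The product is at least $e^{-2\mu}$, so $\theta\ge e^{-2\mu}N^{-k}$.

For $I\subseteq J$, let $u_I$ count the terms that satisfy the required
congruence modulo $M_C$ and are quiet for no prime in $I$. By the Chinese
remainder theorem, the indices of these terms fill
$\prod_{p\in I}(\eta_pp)$ residue classes modulo $M_C\prod_{p\in I}p$. Counting
each class with error at most one gives
\begin{equation}\label{e:error}
\Bigl|u_I-\frac u{M_C}\prod_{p\in I}\eta_p\Bigr|\le\prod_{p\in I}p .
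\end{equation}
By the Bonferroni inequalities, the number of fitting terms lies between the
two sums $\sum_{|I|\le j}(-1)^{|I|}u_I$ for $j=8\mu$ and $j=8\mu+1$. For either
$j$, the same inequalities for independent events give
\[
\Bigl|\sum_{|I|\le j}(-1)^{|I|}\prod_{p\in I}\eta_p-\prod_{p\in J}(1-\eta_p)\Bigr|
\le\frac{\mu^{j+1}}{(j+1)!}\le(e/8)^{8\mu}\le e^{-8\mu}.
\]
After multiplication by $u/M_C$, this error is at most
$e^{-6\mu}\theta u\le\theta u/4$. The errors in (\ref{e:error}) add up to at
most
\[
\Bigl(1+\sum_pp\Bigr)^{8\mu+1}\le N^{16\mu+2}.
\]
This is also at most $\theta u/4$ for large $N$, since $u\ge D\ge N^{17\mu}$.
Both sums are thus within $\theta u/2$ of $\theta u$.
\end{proof}

We can now choose the positions of the tests. Put
\[
Y=N\lambda^2,\qquad L=(4Y)^\omega,\qquad\kappa=2\lceil\log_2(4L)\rceil .
\]
Both $\log L$ and $\kappa$ are $O(N/\lambda^6)$. Choose distinct primes
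$q_1,\dots,q_\kappa$ in $(Y,2Y]$, which exist by the prime number theorem. None
of them is a data prime. Their product $Q$ exceeds $2L$.

\begin{lemma}\label{l:filter}
In time $2^{o(N)}$ one can find $s_1,\dots,s_m\in[0,L)$ such that $s_i$ fits
$C_i$ and the following holds. If $v\in[0,2L)$, and for every $j$ there is an
$i$ with $v\equiv s_i\pmod{q_j}$, then $v\in\{s_1,\dots,s_m\}$.
\end{lemma}
\begin{proof}
Fix a clause, and let $s$ be uniformly distributed over the numbers in $[0,L)$
that fit it. By Lemma~\ref{l:brun} there are at least $\theta L/2$ of them. For
$I\subseteq\{1,\dots,\kappa\}$, write $q_I=\prod_{j\in I}q_j$. We claim that,
for every $v\in[0,2L)$,
\begin{equation}\label{e:spread}
\Pr[\,s\ne v\text{ and }s\equiv v\!\!\pmod{q_I}\,]\le(16/Y)^{|I|}.
\end{equation}
This is trivial for empty $I$. Otherwise there are three cases.
\begin{itemize}
\item If $q_I\ge2L$, the probability is zero.
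\item If $q_I\le L/D$, the residue class of $v$ has between $D$ and $2L/q_I$
elements in $[0,L)$. By Lemma~\ref{l:brun}, the probability is at most
$8/q_I\le8/Y^{|I|}$.
\item If $L/D<q_I<2L$, the class has at most $D$ elements in $[0,L)$. Extend
them to a progression of exactly $D$ terms. By Lemma~\ref{l:brun}, the
probability is at most $4D/L\le8D/q_I$. Moreover
$(2Y)^{|I|}\ge q_I>L/D=(2Y)^\omega$, so $|I|>\omega$ and $D\le2^{|I|}$. The
probability is thus at most $8(2/Y)^{|I|}$.
\end{itemize}
This proves (\ref{e:spread}). Summing it over all $I$ gives
\begin{equation}\label{e:moment}
\mathbb E\Bigl[\mathbf 1_{s\ne v}\cdot2^{|\{j\,:\,q_j\mid s-v\}|}\Bigr]
\le(1+16/Y)^\kappa\le e^{16\kappa/Y}.
\end{equation}

Choose the $s_i$ one at a time. When $s_1,\dots,s_i$ have been chosen, let
$c_i(v)$ be the number of $j$ for which $v$ is congruent modulo $q_j$ to one of
them. Let
\[
\Psi_i=\sum_{v\in[0,2L)\setminus\{s_1,\dots,s_i\}}2^{c_i(v)},
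\qquad\text{so that}\quad\Psi_0=2L.
\]
Choosing $s_{i+1}=s$ increases $c_i(v)$ by at most
$|\{j:q_j\mid s-v\}|$. By (\ref{e:moment}), some $s\in[0,L)$ that fits
$C_{i+1}$ gives $\Psi_{i+1}\le e^{16\kappa/Y}\Psi_i$. Try all fitting $s$ and
take one that minimizes $\Psi_{i+1}$. The total time is polynomial in $L$ and
$N$, and hence $2^{o(N)}$. Since $m/Y\le1/\lambda$, we end with
\[
\Psi_m\le2L\,e^{16\kappa/\lambda}\le2L\cdot2^{\kappa/2}<2^\kappa .
\]
So no $v\in[0,2L)\setminus\{s_1,\dots,s_m\}$ has $c_m(v)=\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:reduction}]
Take $s_1,\dots,s_m$ from Lemma~\ref{l:filter}. By Lemma~\ref{l:brun}, some
$s_*\in[L,2L)$ is quiet for every data prime, and we find one by exhaustive
search. Define five sieves by their surviving frames $v$:
\begin{center}
\begin{tabular}{ll}
$\f{test}$: & for every $j$, $v$ is congruent modulo $q_j$ to one of $s_1,\dots,s_m$;\\
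$\f{beat}$: & all $v$;\\
$\f{start}$: & $v\equiv0\pmod Q$;\\
$\f{mid}$: & $v\equiv G\pmod Q$;\\
$\f{end}$: & $v\equiv s_*\pmod Q$.
\end{tabular}
\end{center}
The sieve for $\f{beat}$ is empty. Each of the others uses each modulus $q_j$
once. Combine them by Proposition~\ref{p:signals} and add $E$ to obtain $S$.
The part other than $E$ has weight $O(\kappa Y)=O(N^2/\lambda^4)$, which is
negligible compared with (\ref{e:weight}). So the weight $n$ is as stated, and
$\ln g(n)\sim\sqrt{n\ln n}\sim N\ln2$. The number of pairs is
$K+4\kappa+1=O(N/\log N)$.

Suppose that $r_S,0\models\Phi$, and let $x$ witness the outer $\Diamond$.
Since $\f{start}$ holds at $x$, it is a multiple of $FQ$. As $G<Q$, the formula
$\f{mid}$ is false throughout $[x,x+W)$. The first until formula therefore
forces $\f{beat}$ at $x+Fi$ for all $0\le i\le G$. Since $o_2=11$,
Lemma~\ref{l:data}(a) shows that $x$ is aligned. Similarly, $\f{end}$ is false
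throughout $[x,x+Fs_*)$, so $\f{test}$ is false at every $x+Fs_i$. But the
frame $x/F+s_i$ survives the sieve for $\f{test}$. Thus $E$ covers $x+Fs_i$ or
$x+Fs_i+1$. By Lemma~\ref{l:data}(b), the assignment encoded by $x$ satisfies
every $C_i$.

Conversely, take a satisfying assignment. As $x_p$ ranges over $[A,2A)$, the
value $\lfloor x_p/2\rfloor\bmod2^b$ ranges over all of $[0,2^b)$. The data
primes do not divide $FQ$. So there is a multiple $x$ of $FQ$ that encodes the
assignment and has every $x_p$ in $[A,2A)$.

Every time in $[x,x+W+F)$ has its residues in $[A,W+2A+F)$, and so is not
covered by $E$. Hence $\f{start}$ holds at $x$, $\f{beat}$ holds at $x+Fi$ for
$0\le i\le G$, and $\f{mid}$ holds at $x+W$. Since $\f{beat}$ holds only at
multiples of $F$, the first until formula holds at $x$.

Because $s_*$ is quiet and $x_p+F\le3A$, the sieve $E$ covers no time in the
frame beginning at $x+Fs_*$. So $\f{end}$ holds there. By
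Lemma~\ref{l:filter}, the only times in $[x,x+Fs_*)$ at which $\f{test}$ could
hold are the $x+Fs_i$. By Lemma~\ref{l:data}(b), $E$ erases each of these
signals. The second until formula therefore holds at $x$, and
$r_S,0\models\Phi$.
\end{proof}

\thmTwo*
\begin{proof}[Proof of Theorem~\ref{t:two}]
We use the sparsification lemma \cite{IPZ}. For fixed $k$ and $\delta>0$, it
rewrites a $k$-CNF formula on $N$ variables, in time $2^{\delta N}N^{O(1)}$, as
a disjunction of at most $2^{\delta N}$ $k$-CNF formulas on the same variables,
each with $O(N)$ clauses. Apply Proposition~\ref{p:reduction} to each of them.

Suppose that $\Phi$ can be checked in time $g(n)^{1-\varepsilon}|r|^{O(1)}$,
where we may assume $\varepsilon<1$. Taking $\delta=\varepsilon/3$ solves
$k$-SAT in time $O(2^{(1-\varepsilon/2)N})$ for every $k$, contrary to SETH.
For the second claim, the runs have size $O(N^2/\log N)$, so
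$\sqrt{|r|\log|r|}=O(N)$. The supposed algorithm would solve 3-SAT in time
$2^{(\delta+o(1))N}$ for every $\delta>0$, contrary to ETH.
\end{proof}

\corAutomata*
\begin{proof}[Proof of Corollary~\ref{c:automata}]
Write $\f{may}$ for the proposition. We allow several initial states; replacing
them by a single one costs one more state.

(a) The upper bound follows from the argument for Proposition~\ref{p:period},
applied to the graph of the NFA. A sieve of weight $n$ is an $n$-state NFA with
one cycle for each pair. So the proof of Theorem~\ref{t:two} gives the lower
bounds for $\Phi$.

(b) Okhotin \cite{Okhotin} proved that a unary UFA with $n$ states has an
equivalent deterministic automaton with at most $Z=2^{O((n\log^2n)^{1/3})}$
states. Two unary deterministic automata with at most $Z$ states are equivalent
if they agree on all lengths below $2Z$. We can therefore compute the first
$2Z$ letters, find a consistent prefix and period of total length at most $Z$,
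and evaluate the formula, in time polynomial in $Z$ and $n$.

For the lower bound, let $(q_1,R_1),\dots,(q_c,R_c)$ be the sieve $S$ of
Proposition~\ref{p:reduction}, and put $B=2c+3$. Take a cycle of length $B$
that accepts the residues $0$ and $1$. For each $i$, take a cycle of length
$Bq_i$ that accepts the residues $B\rho+2i+1$ with $\rho\in R_i$. Different
cycles accept different residues modulo $B$, so their union is unambiguous. It
has $n=O(N^3/\log^2N)$ states, and so $(n\log^2n)^{1/3}=O(N)$.

On its characteristic word, $\xi=\f{may}\wedge\X\f{may}$ holds exactly at the
multiples of $B$. Define a translation that commutes with Boolean operators and
satisfies
\begin{align*}
\f{may}'&=\X\X\bigl(\neg\xi\U(\f{may}\wedge\neg\xi)\bigr),&
(\X\phi)'&=\X\bigl(\neg\xi\U(\xi\wedge\phi')\bigr),\\
(\Box\phi)'&=\Box(\xi\Rightarrow\phi'),&
(\phi_1\U\phi_2)'&=(\xi\Rightarrow\phi_1')\U(\xi\wedge\phi_2').
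\end{align*}
The formula $\f{may}'$ holds at $Bt$ iff $S$ covers $t$. By induction, $\phi'$
holds at $Bt$ iff $r_S,t\models\phi$. The argument for Theorem~\ref{t:two} now
applies to the fixed formula $\Phi'$.

(c) We use the following consequence of Barrington's theorem \cite{CF,HLSVW}.
For every language in PSPACE there are a polynomial $l$ and a polynomial-time
function $f$, whose values are permutations of five points, such that $x$ is in
the language iff the product of the $f(x,z)$ over $z\in\{0,1\}^{l(|x|)}$, in
lexicographic order, is the identity. Apply Propositions~\ref{p:circuit}
and~\ref{p:signals} with $121$ outputs: one for each possible value of
$f(x,z)$, and one saying that $z$ is the last string. A fixed finite automaton
can read the word frame by frame, multiply the permutations signaled up to and
including the first frame with the last signal, and accept if the product is
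the identity. This proves hardness.

For membership, run a fixed deterministic Muller automaton for the language
along the prefix and period given by Proposition~\ref{p:period}. A
configuration consists of a state and a position with polynomially many bits.
The states that occur infinitely often can therefore be found in polynomial
space.
\end{proof}

\end{document}
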